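# Sharp Regret Rates for Shared Greedy Routing with Dominated Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy can a few useless experts cost a tree-based router? Chauhan (2026) showed that $d$ bounded, pointwise dominated actions can occupy all splits of a depth-$d$ shared-contrast tree. One further level repairs that example. We determine the worst-case regret, up to constants, for every number $K$ of added actions, depth $d$ and sample size $n$. When a stump is optimal and the action gap is fixed, the regret has order $\min\{1,K/\min(d,\log_2 2n)\}$. The lower bound covers fully grown forests with bootstrapping, feature subsampling and arbitrary pruning. A single dominated action thus forces regret of order $1/\log n$ on problems where a scalar stump has regret $\exp\{-\Omega(n/\log n)\}$. We also obtain matching bounds for every margin exponent $\alpha$. They show that standardizing the targets strictly worsens the worst-case rate whenever $0<\alpha<\infty$. Finally, logarithmically many dominated actions force constant regret on every shared partition rule that is invariant to target translations.

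## 1. Introduction

A shared-contrast router fits one tree, or one forest, to the losses of all experts relative to a reference. It then calls the expert with the smallest fitted loss. Every expert influences the partition, including experts that should never be called.

Theorem 2 of Chauhan (2026) turns this observation into a separation. With a Bernoulli($p$) outcome and $d$ dominated actions, a depth-$d$ shared greedy tree has risk $p(1-p)$, although a stump has risk zero. The library must grow with the depth, and the failure disappears at depth $d+1$. The accompanying finite-sample bound is positive only when $n$ is at least of order $d^22^d$, and it excludes bootstrapping. Feature subsampling and other ways of sharing targets are left open. The theorem therefore does not say whether a small library can harm a deep forest, or how large the harm can be.

We answer both questions. One bounded action can win splits at many successive levels if its loss is a stopped random walk whose steps must be revealed in order. This construction remains effective at nodes with a constant number of rows, which allows us to treat unlimited depth. A variance-budget argument supplies matching upper bounds. The budget renews at every node for raw targets but is only global for standardized targets, so the two criteria have different rates under a margin condition. A separate symmetry argument removes the assumption of greedy splitting once the library has logarithmic size.

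## 2. Contrasts, forests, and problem classes

The input $X$ has $q$ binary coordinates. Fixed actions $f_0,\dots,f_{K+2}$ have contrasts

$$D_a=(f_a(X)-Y)^2-(f_0(X)-Y)^2 .$$

A selector $\pi$ has regret $\mathcal E(\pi)=\mathbb E D_{\pi(X)}-\mathbb E\min_a\mathbb E[D_a\mid X]$. The gap $\Delta(X)$ is the difference between the two smallest conditional mean contrasts. Training uses $n$ i.i.d. observations. As in Chauhan's theorem, there are no action costs, and score ties go to the smallest index.

**Split criteria.** For a target $U$, a node $N$ and a coordinate $B$, define the gain

$$g_U(N,B)=\operatorname{Cov}(U,B\mid N)^2/\operatorname{Var}(B\mid N),$$

with value zero if $B$ is constant on $N$. Hats denote quantities computed from a tree's rows. The shared criterion is $\sum_a\omega_a\hat g_{D_a}(N,B)$. The *raw* criterion has $\omega_a=1$. The *standardized* criterion takes $\omega_a$ to be the inverse variance of $D_a$ in the full training sample, or zero if that variance vanishes.

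**Forests.** Let $1\le d\le\infty$ and $1\le s\le n$. A *$(d,s)$-forest* has any fixed number of trees. Each tree draws $s$ training rows uniformly, with or without replacement. At each node it draws a fresh uniform set of $m$ coordinates, for any fixed $1\le m\le q$. It maximizes the criterion over the drawn coordinates that vary on the node's rows, with arbitrary ties, and stops if there are none.

The grown tree is then pruned to depth at most $d$ by any rule, which may depend on the data. Each leaf stores the mean unscaled contrast vector of its rows. The forest averages these vectors and selects the smallest entry. Single greedy trees and the multi-output version of Breiman's (2001) forest are special cases.

**Problem classes.** Fix a sufficiently large absolute constant $Q$. The class $\mathcal P_{K,\alpha}$ consists of problems with $K+3$ actions, $q\le(2n)^Q$ and $|D_a|\le5$, whose optimal action is unique and is determined by one coordinate. We impose the margin condition

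$$\Pr(\Delta\le t)\le(64t)^\alpha\qquad\text{for all }t>0. \tag{1}$$

For $\alpha=\infty$ we require $\Delta\ge1/64$ instead. Outcome noise and arbitrary dependence between coordinates are allowed.

## 3. Dominated actions and a sharp regret law

The *scalar stump* regresses $Y$ on its best single coordinate, using the full sample, and selects the action whose output is nearest to the fit.

**Theorem 1 (One dominated action suffices).** *Let $K,s\ge1$ and $1\le d\le\infty$. Put*

$$\ell=\min\{d,\log_2 2s\},\qquad \beta=\min\{1,K/\ell\},\qquad p=2^{-27}\beta .$$

*There is a problem with $q=O(\ell^3)$ in which $Y$ equals a Bernoulli($p$) coordinate $S$, the useful actions are the constants $(1/2,0,1)$, and $K$ added actions have contrasts above $1$ at every input. All predictions lie in $[0,1+\sqrt6]$, and $\Delta=1/4$. For every $n\ge s$ and every raw $(d,s)$-forest,*

$$\mathbb E\,\mathcal E(\hat\pi_{\rm forest})\ge \frac p{16},\qquad\text{whereas}\qquad \mathbb E\,\mathcal E(\hat\pi_{\rm scalar})\le8q\,e^{-np}. \tag{2}$$

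*The second bound also holds for the full-sample shared stump once the added actions are removed.*

Taking $K=d$ gives a constant lower bound at every sample size, with bootstrapping and feature subsampling. Taking $K=1$, $d=\infty$ and $s=n$ gives a lower bound of order $1/\log n$ with four actions in total.

The construction uses independent fair signs $Z_1,\dots,Z_L$ and a step $\theta$ with $1/\theta$ an integer. Define the *stopped staircase*

$$h_0=0,\qquad h_j=h_{j-1}+\theta\,\mathbf 1\{|h_{j-1}|<1\}\,Z_1\cdots Z_j,\qquad h=h_L . \tag{3}$$

Then $|h|\le1$. The added contrasts are translates of $h$.

Suppose $Z_1,\dots,Z_t$ are fixed and the walk has not stopped. In the population, a split on $Z_{t+1}$ gains $K\theta^2$, a later sign gains at most $K\theta^2/4$, and $S$ gains $2p(1-p)$. The walk stops with probability at most $L\theta^2$. For example, take $L=d$, $\theta=1/\lceil\sqrt{2d}\rceil$ and $p=\min\{1/4,K/(8d)\}$. The population tree with all coordinates eligible then ignores $S$ with probability at least $1/2$, so its regret is at least $\min\{1/8,K/(16d)\}$. For deep empirical trees, we choose $L$ so that the walk lasts until the current node contains no row with $S=1$.

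The next theorem shows that the order in Theorem 1 is optimal, and gives the rate for every margin exponent under both criteria.

**Theorem 2 (Sharp regret rates).** *Let $K,n\ge1$, $1\le d\le\infty$ and $0\le\alpha\le\infty$. Put $\ell=\min\{d,\log_22n\}$ and $\beta=\min\{1,K/\ell\}$. For each criterion, let $\mathfrak R$ be the infimum, over $s\le n$ and $(d,s)$-forests, of $\sup_{\mathcal P_{K,\alpha}}\mathbb E\,\mathcal E$. Then, with constants depending only on $\alpha$ and $Q$,*

$$\mathfrak R_{\rm raw}\asymp\begin{cases}\beta^{(1+\alpha)/2},&0\le\alpha<1,\\ \beta\log(e/\beta),&\alpha=1,\\ \beta,&1<\alpha\le\infty,\end{cases}\qquad\qquad \mathfrak R_{\rm std}\asymp\beta^{(1+\alpha)/(2+\alpha)} . \tag{4}$$

*The last exponent is $1$ at $\alpha=\infty$. The lower bounds hold on noiseless problems in which $Y$ is an input coordinate and $K$ actions are pointwise dominated. The upper bounds are attained by one full-sample tree with $m=q$ and depth $d_n=\min\{d,\lceil\frac14\log_22n\rceil\}$.*

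Raw contrasts have total variance $O(K)$ within every node. Standardized contrasts have total variance $O(K)$ at the root, but a dominated action can concentrate its share in a rare region where the gap is small. This explains why standardization is worse for every $0<\alpha<\infty$. With four actions, unlimited depth and $\alpha=2$, the raw rate is $(\log n)^{-1}$ and the standardized rate is $(\log n)^{-3/4}$.

**Corollary 3 (Depth and sample requirements).** *For the raw criterion, $\alpha>1$ and sufficiently small $\varepsilon$, worst-case regret at most $\varepsilon$ requires $d\ge cK/\varepsilon$ and $n\ge2^{cK/\varepsilon}$, where $c>0$ depends only on $\alpha$ and $Q$. The same two conditions with a larger constant are sufficient.*

This follows by solving (4) for $\ell$. The class itself is easy to learn. By Hoeffding's inequality, empirical risk minimization over its at most $q(K+3)^2$ stump policies has expected regret $O(\sqrt{\log(2qK)/n})$.

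A larger library defeats a much wider family of learners. Call an ensemble of axis-aligned trees *translation invariant* if its trees and convex ensemble weights depend only on the training inputs, the column-centered contrast matrix and independent randomness. Arbitrary pruning may follow. Each leaf stores a convex combination of training contrast vectors. This definition allows standardization at any node, whitening, random output projections, lookahead and globally optimal squared-error trees.

**Theorem 4 (Translation-invariant sharing fails at every sample size).** *Fix $0<p<1$ and $J\ge2$. There are $J$ problems, each with $J$ independent Bernoulli($p$) coordinates, an outcome equal to one coordinate, useful actions $(p,0,1)$, and $2(J-1)$ pointwise dominated actions with values in $[0,3]$, for which the following holds. Consider any translation-invariant ensemble whose trees, before pruning, have depth at most $d$ and at most $n$ leaves. Put $m_0=\min\{p,1-p\}$ and $\ell_p=\min\{d,\log_2n/H_2(p)\}$, where $H_2$ is binary entropy in bits. On at least one of the problems,*

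$$\mathbb E\,\mathcal E\ge m_0\,p(1-p)\,(1-2\ell_p/J). \tag{5}$$

*For a single tree the bound improves to $p(1-p)(1-\ell_p/J)$. The scalar stump has expected regret at most $8Je^{-nm_0}$ on all $J$ problems.*

Domination is encoded here entirely in the column means, which such a learner discards when it builds its partitions. Appendix A contains all proofs.

## 4. Relationship to routing and greedy-tree theory

**Dominated actions.** Chauhan (2026) is the closest work. We take from it the problem, the square-root device for realizing a prescribed contrast, the use of translated copies of a target, and the analysis of the scalar stump. Its extensions treat normalization with $3d$ added actions, a fixed minimum leaf fraction, and outcome noise. Each uses at least one added action per consumed level, and none has a matching upper bound.

**Lower bounds for greedy trees.** Misleading coordinates appear in scalar constructions of Blanc et al. (2020; 2021), Babbar et al. (2025) and Wang et al. (2026). Tan et al. (2024) prove exponential sample lower bounds for trees and forests when relevant coordinates lack marginal signal. Theorem 4 adapts their idea of combining symmetry with the shortness of a typical path. In our problems the outcome is a single coordinate, so scalar greedy fitting succeeds at once. The unstopped version of (3) is the staircase function of Abbe et al. (2021).

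**Upper bounds and margins.** Comparing the chosen split with a fixed competitor, then telescoping the gains, follows Kearns & Mansour (1999) and Klusowski & Tian (2024). The latter bound the excess training error of scalar CART over additive models by order $1/d$. We bound decision regret while allowing arbitrary bounded nuisance targets. The margin inequalities are standard (Tsybakov, 2004; Audibert & Tsybakov, 2007). Our treatment of raw targets also uses the layer-cake argument behind the dyadic Carleson embedding theorem.

**Decision-aware splitting.** Elmachtoub et al. (2020) and Kallus & Mao (2023) choose splits by downstream cost, because splits chosen for prediction can be irrelevant to the decision. Theorem 2 quantifies the worst-case price of the predictive criterion when the optimal decision is a stump.

## 5. Implications and limitations

Additional depth is an expensive remedy for dominated targets. Under a fixed gap, reducing worst-case regret by a constant factor requires raising the sample size to a constant power. Bagging, feature subsampling and pruning do not change this order, and standardization can worsen it under weaker margins. Separate fits for each contrast, or removal of the dominated actions before fitting, lie outside our lower bounds.

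The hard problems in Theorems 1 and 2 depend on $K$, $d$ and $s$, and their finite-sample constants are very conservative. They handle feature subsampling by repeating coordinates. Theorem 4 uses independent coordinates and has moderate constants, but needs a library of order $\min\{d,\log n\}$. The upper bounds assume binary inputs and an optimal stump. We report no experiments, and Chauhan (2026) found no consistent harm from weak experts on natural data.

## Impact Statement

These results describe worst-case behavior of a family of algorithms. They do not predict the performance of any particular deployed router.

## A. Proofs

Throughout, $\delta=1/20$ and $\kappa=2^{-27}$. The letters $c,C$ denote positive constants that depend at most on $\alpha$ and $Q$.

### A.1. Two moment facts

A tree's row average of a function $\phi$ is unbiased. Two draws coincide with probability at most $1/n\le1/s$, so under either sampling scheme

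$$\operatorname{Var}(\hat{\mathbb E}\phi)\le2\,\mathbb E\phi^2/s. \tag{6}$$

Write $\Gamma_U(N,B)=\Pr(N)g_U(N,B)$ for the mass-weighted gain. If $N',N''$ are the children, then

$$\Gamma_U(N,B)=\psi(N')+\psi(N'')-\psi(N),\qquad \psi(N)=\mathbb E[U\mathbf 1_N]^2/\Pr(N),$$

with $0/0=0$. Suppose $|U|\le b$. On the convex cone $|y|\le ba$, the function $y^2/a$ has partial derivatives bounded by $2b$ and $b^2$. Hence, if the empirical masses of these three cells and the empirical integrals of $U$ over them are all accurate to within $\eta$, then

$$|\hat\Gamma_U(N,B)-\Gamma_U(N,B)|\le3(2b+b^2)\eta. \tag{7}$$

### A.2. Empirical gains along the staircase

**Lemma 5.** *Let $A$ be an event of probability $\rho$. Given $A$, let $Z$ be uniform on $\{\pm1\}^L$ and let $S$ be an independent Bernoulli($p$) variable. Put $\nu=s\rho2^{-L}$. Assume that $L\theta^2\le\delta$, and that $\nu\ge2^{21}$ or $L=0$. Draw a uniform $z$ independently of a tree's rows, and let $N_t=A\cap\{Z_1=z_1,\dots,Z_t=z_t\}$. With probability at least $1-3\delta$, all of the following hold.*

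1. *For $t<L$ and $B\in\{S,Z_{t+2},\dots,Z_L\}$, we have $\hat g_h(N_t,Z_{t+1})-\hat g_h(N_t,B)\ge0.45\,\theta^2$.*
2. *For $t<L$ and every coordinate $B$, we have $\hat g_S(N_t,B)\le22p$.*
3. *At most $20p\nu$ rows in $N_L$ have $S=1$.*

*Proof.* The sequence $(h_t)$ is a martingale, so $\Pr(|h|=1)\le\mathbb Eh^2\le L\theta^2\le\delta$. Fix a $z$ along which the walk does not stop. For $t<L$, put $r=L-t$ and $u=h-h_t$. Conditional on $N_t$, the variable $u$ is centered, $\mathbb Eu^2\le r\theta^2$, and $|u|\le r\theta$.

For $j>t$, only the $j$th increment correlates with $Z_j$. Thus

$$\mathbb E[uZ_j\mid N_t]=\theta\,\mathbb E\big[\mathbf 1\{|h_{j-1}|<1\}Z_1\cdots Z_{j-1}\mid N_t\big]. \tag{8}$$

This has absolute value $\theta$ for $j=t+1$. For $j>t+1$ the product is a fair sign, so the absolute value is at most $\theta/2$.

Let $\langle\phi\rangle_t$ be $2^t/(s\rho)$ times the sum of $\phi$ over the rows in $N_t$. Its mean is $\mathbb E[\phi\mid N_t]$. By (6), its variance is at most $2\mathbb E[\phi^2\mid N_t]/(\nu2^r)$. Consider the following inequalities, for all $j>t$:

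$$\begin{gathered}|\langle1\rangle_t-1|\le\delta,\qquad |\langle Z_j\rangle_t|\le\delta,\qquad |\langle u\rangle_t|\le\delta\theta/r,\qquad|\langle uS\rangle_t|\le\delta\theta/r,\\ \big|\langle uZ_j\rangle_t-\mathbb E[uZ_j\mid N_t]\big|\le\delta\theta .\end{gathered} \tag{9}$$

By Chebyshev's inequality, the probability that any of them fails at any level is at most

$$\sum_{r\ge1}\frac{2(1+r+2r^3+r^2)}{\nu2^r\delta^2}\le\frac{10}{\nu\delta^2}\sum_{r\ge1}\frac{r^3}{2^r}=\frac{104000}{\nu}<\delta .$$

This bound does not grow with $L$, because the residual variance $r\theta^2$ shrinks as the nodes become small.

Assume (9). Row means in $N_t$ equal $\langle\phi\rangle_t/\langle1\rangle_t$, and the empirical variance of $Z_j$ lies in $[360/361,1]$. Since $h-u$ is constant on $N_t$,

$$\hat g_h(N_t,Z_{t+1})\ge\Big(\frac{19}{21}-\frac1{361}\Big)^2\theta^2>0.81\,\theta^2,$$

$$\hat g_h(N_t,Z_j)\le\frac{361}{360}\Big(\frac{11}{19}+\frac1{361}\Big)^2\theta^2<0.35\,\theta^2\qquad(j>t+1).$$

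If $S$ varies on the node's rows, $\hat g_h(N_t,S)$ equals $|\widehat{\operatorname{Cov}}(u,S\mid N_t)|$ times the distance between the two child means of $u$. These factors are at most $2\theta/(19r)$ and $2r\theta$. The gain is therefore at most $4\theta^2/19$, which proves statement 1.

Now condition on the rows and let $z$ be random. Then $(\langle S\rangle_t)_{t\le L}$ is a nonnegative martingale, because each row in $N_t$ remains in $N_{t+1}$ with probability $1/2$. Unconditionally, $\mathbb E\langle S\rangle_0=p$. Doob's maximal inequality gives $\max_t\langle S\rangle_t\le20p$ except with probability $\delta$. Statement 3 follows because $\nu\langle S\rangle_L$ counts the rows in $N_L$ with $S=1$. For statement 2, any gain on $S$ is at most the row mean of $S$, which is at most $20p/0.95<22p$. The three exceptional events have total probability at most $3\delta$. $\square$

### A.3. From one path to a forest

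All lower bounds in Theorems 1 and 2 use the following template. The distinct coordinates are $S$, the signs $Z_1,\dots,Z_L$, and possibly some auxiliary bits. The signs are uniform and independent of the other coordinates. Let $J$ count the distinct coordinates, and fix $\epsilon\in(0,1]$. Every coordinate other than $S$ appears in $M=\lceil J/(\delta\epsilon)\rceil^2$ identical copies. Write $X=(S,V)$ and set $Y=S$.

Given functions $\gamma(V)\in[\epsilon,1]$ and $U(V)\in[0,3]$, put $(c_0,c_1,c_2)=(1/2,0,1)$ and define

$$f_a=S+\sqrt\gamma\,(c_a-S)\quad(a\le2),\qquad f_{2+k}=S+\sqrt{\gamma/4+1+U+k/K}\quad(1\le k\le K).$$

All predictions lie in $[0,1+\sqrt6]$, and

$$D_1=\gamma(S-\tfrac14),\qquad D_2=\gamma(\tfrac34-S),\qquad D_{2+k}=1+U+k/K\in(1,5]. \tag{10}$$

Action $1+S$ has zero loss, and $\Delta=\gamma/4$.

A *block* is an event $A$ that fixes all auxiliary bits and on which $\gamma$ equals a constant $\gamma_A$ and $U=2+h$. Write $\rho_A=\Pr(A)$, $p_A=\Pr(S=1\mid A)$ and $\nu_A=s\rho_A2^{-L}$. Inside $A$ the shared criterion is $\lambda_0\hat g_S+\lambda_1\hat g_h$, where

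$$\lambda_0=\gamma_A^2(\omega_1+\omega_2),\qquad\lambda_1=\sum_{k=1}^K\omega_{2+k}.$$

**Lemma 6.** *Suppose a block $A$ has $p_A\le1/2$ and satisfies the following conditions.*

*(i) $L\theta^2\le\delta$, and either $L=0$ or $\nu_A\ge2^{21}$.*

*(ii) Either $L\ge d$ or $20p_A\nu_A<1$.*

*(iii) A fixed, possibly empty, sequence of auxiliary splits leads from the root to $A$. For each tree, with probability at least $1-\delta\epsilon$, the following all hold: each of these splits strictly beats every other distinct coordinate at its node; the row mean of $\gamma$ is at least $\gamma_A/2$ at each of these nodes; and $\lambda_1>0$ and $50\lambda_0p_A\le\lambda_1\theta^2$.*

*Then inputs in $A$ contribute at least $\rho_Ap_A\gamma_A/16$ to the expected regret of the $(d,s)$-forest.*

*Proof.* Draw a test value $v$ from the law of $V$ given $A$. For one tree, let

$$\xi=\hat D_1(0,v)+\hat D_2(1,v),$$

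and let $\bar\xi$ be its average over the trees. The forest can be correct at both $(0,v)$ and $(1,v)$ only if $\bar\xi<0$.

By (10), we always have $\xi\ge-1/2$. If both leaves lie in $A$, then $\xi\ge-\gamma_A/2$. If the path of $v$ never queries $S$, the two leaves coincide and $\xi$ is half the leaf mean of $\gamma$. Put $\tau=\delta\epsilon$.

*Case $m/q<\tau/J$.* A split makes all copies of its coordinate constant. The path therefore visits at most $J$ nodes up to and including any query of $S$. The chance that $S$ is drawn at one of them is at most $\tau$. Hence $\mathbb E(\epsilon/4-\xi)_+\le3\tau/4$. Markov's inequality, applied to the average over trees, gives $\Pr(\bar\xi<0)\le3\delta$.

*Case $m/q\ge\tau/J$.* The prescribed path consists of the auxiliary splits followed by $Z_1,\dots,Z_L$. At any of its nodes, the draw misses all copies of the prescribed coordinate with probability at most

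$$(1-m/q)^M\le e^{-\tau M/J}\le J/(\tau M)\le\tau/J .$$

Let $E_1$ be the event that such a miss occurs along the path or that the event in (iii) fails. Then $\Pr(E_1)\le2\delta\epsilon$. Let $E_2$ be the exceptional event of Lemma 5, so $\Pr(E_2)\le3\delta$.

Outside $E_1$, the pruned tree either stops on the auxiliary path or reaches $A$ without querying $S$. In both cases $\xi\ge-\gamma_A/2$.

Outside $E_1\cup E_2$, the sign $Z_{t+1}$ beats every other distinct coordinate at $N_t$ by at least $0.45\lambda_1\theta^2-22\lambda_0p_A>0$. The grown tree therefore follows the entire prescribed path. By (ii), either the depth limit has been reached or the final node has no row with $S=1$. Thus the pruned tree never queries $S$ on $v$, and $\xi\ge\gamma_A/4$.

Since $\epsilon\le\gamma_A\le1$, these bounds give

$$\mathbb E(\gamma_A/4-\xi)_+\le\tfrac34\cdot2\delta\epsilon+\tfrac34\gamma_A\cdot3\delta\le\tfrac34\cdot\frac{\gamma_A}4 .$$

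Markov's inequality now yields $\Pr(\bar\xi<0)\le3/4$.

In either case, with probability at least $1/4$ the forest errs at one of $(0,v)$ and $(1,v)$. That input has conditional probability at least $p_A$, and the error costs at least $\gamma_A/4$. $\square$

### A.4. Proof of Theorem 1

Here and in Section A.5, take $\theta=1/\lceil\sqrt{20\ell}\rceil$. Since $\ell\ge1$,

$$\frac1{30\ell}\le\theta^2\le\frac1{20\ell},\qquad K\theta^2\ge\frac\beta{30}. \tag{11}$$

Use no auxiliary bits. Set $\gamma=\epsilon=1$, $U=2+h$, $p=\kappa\beta$ and

$$L=\max\big\{0,\min\{d,\lfloor\log_2s\rfloor-21\}\big\}.$$

The whole space is a block, and $q=1+400L(L+1)^2=O(\ell^3)$. Condition (i) holds because $L\le\ell$, and $\nu\ge2^{21}$ whenever $L\ge1$. If $L<d$, then $\nu<2^{22}$, so $20p\nu<1$ and (ii) holds. Condition (iii) reduces to $100p\le K\theta^2$, which follows from (11). Lemma 6 gives the lower bound $p/16$.

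For the scalar stump, code all columns in $\{0,1\}$ and adjoin a zero column. Each of the $q$ columns other than $S$ agrees with $S$ with probability at least $p$, and disagrees with probability at least $p$. Except with probability $2qe^{-np}$, none of them equals the sampled column $S$ or its complement. In that case $S$ is the unique perfect split, and the regret is zero.

Otherwise the fit lies in $[0,1]$ and some action outputs $S$. The selected output is then within $2$ of $S$, so the loss is at most $4$. This proves (2). Without the added actions, the raw criterion is $2\hat g_S$ and all losses are at most $1$, so the same bound holds for the shared stump. $\square$

### A.5. Proof of Theorem 2: lower bounds

The rates in (4) increase with $\beta$. It therefore suffices to prove them with $\ell=\min\{d,\log_22s\}$. We may assume $d\ge2$, since a $(1,s)$-forest is a $(2,s)$-forest and this changes $\beta$ by at most a factor of two.

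We may also assume that $s$ exceeds a large constant $s_0$. For $s\le s_0$, take $X=S$, $\gamma=1$, $U=0$ and $p=1/(4s_0)$. Each tree sees a row with $S=1$ with probability at most $1/4$. With probability at least $1/2$, at most half of the trees do. The forest then has $\hat D_2>0$ and errs at $S=1$. Its expected regret is at least $p/8$ under either criterion.

Theorem 1 settles the raw case when $\alpha>1$ or $K>\ell$. Two further constructions cover the rest. For each, we first check condition (iii) in the population, and then transfer it to the sample at the end.

**One region with a small gap.** Choose the parameters as follows.

| Case | $\sigma$ | $\rho$ | $p$ |
|---|---|---|---|
| Raw, $\alpha<1$ | $\beta^{1/2}$ | $\sigma^\alpha/2$ | $\kappa$ |
| Standardized, $\alpha<\infty$ | $\beta^{1/(2+\alpha)}$ | $\sigma^\alpha/2$ | $\kappa$ |
| Standardized, $\alpha=\infty$ | $1$ | $1/2$ | $\kappa\beta$ |

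Use one auxiliary bit $T\sim\text{Bernoulli}(\rho)$, and put $\epsilon=\sigma/16$. On $A=\{T=1\}$, let $S\sim\text{Bernoulli}(p)$, $\gamma=\epsilon$ and $U=2+h$. On $\{T=0\}$, let $S=0$, $\gamma=(3+Z_1Z_2)/4$ and $U=0$. The gap is $\sigma/64$ on $A$ and at least $1/8$ elsewhere, so the margin condition holds.

Take $L=\min\{d,\lfloor\log_2(s\rho)\rfloor-21\}$. Since $\rho\ge1/(2\ell)$, we have $2\le L\le\ell$ for large $s_0$. Conditions (i) and (ii) follow as in Section A.4.

At the root, the population gains of $T$ on $D_1$, $D_2$ and $U$ are at least $\rho/72$, $\rho/8$ and $2\rho$. Indeed, the child means differ by at least $1/6$, $1/2$ and $2$, respectively. A split on $S$ gains at most $9\rho p$ on each of these targets. A split on $Z_j$ gains zero on $D_1$ and $D_2$, and at most $\rho^2\theta^2$ on $U$ by (8). Thus $T$ wins on each nonreference target separately, by at least $\rho/100$. It therefore wins for all positive target weights. The requirement on the mean of $\gamma$ is automatic, since $\gamma\ge\gamma_A$ everywhere.

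For the raw criterion, $50\lambda_0p\le50\sigma^2p=50\kappa\beta\le K\theta^2$.

For the standardized criterion, the term $Z_1Z_2$ ensures that $D_1$ and $D_2$ have variance at least $1/512$. Also $2\rho\le\operatorname{Var}U\le9\rho$. If the sample variances are within a factor of two of their population values, then $\lambda_0\le8\sigma^2$ and $\lambda_1\ge K/(18\rho)$. The required inequality follows from

$$7200\,\rho\sigma^2p=3600\,\kappa\beta\le K\theta^2 .$$

Lemma 6 thus gives regret at least $\rho p\sigma/256$. This is of order $\beta^{(1+\alpha)/2}$, $\beta^{(1+\alpha)/(2+\alpha)}$ and $\beta$ in the three cases.

**Many scales: raw targets, $\alpha=1$ and $K\le\ell$.** Let $I\ge0$ be the largest integer with $K\theta^2\le16^{-2I}$. Then $16^{-2I}<256K\theta^2$, and (11) gives $I+1\asymp\log(e/\beta)$.

Let $\Lambda\in\{0,\dots,I\}$ satisfy $\Pr(\Lambda\ge k)=16^{-k}$. Use auxiliary bits $T_k=\mathbf 1\{\Lambda\ge k\}$ for $1\le k\le I$, and set

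$$\gamma=16^{-\Lambda},\qquad\epsilon=16^{-I},\qquad U=2+h,\qquad p_k=\Pr(S=1\mid\Lambda=k)=\kappa\,16^{2(k-I)} .$$

Then $\Pr(\Delta\le t)\le4t$, so (1) holds. Each event $A_k=\{\Lambda=k\}$ is a block with scale $\gamma_k=16^{-k}$ and mass $\rho_k\in[\frac{15}{16}\gamma_k,\gamma_k]$.

Take $L=\min\{d,\lfloor\log_2(s16^{-I})\rfloor-21\}$, which lies in $[2,\ell]$ for large $s_0$. Condition (i) holds because $\rho_k\ge16^{-I}$. If $L<d$, then $\nu_{A_k}<2^{22}16^{I-k}$, which gives (ii).

At the node $\{\Lambda\ge k\}$ with $k<I$, both useful contrasts have range at most $\gamma_k$. The split on $T_{k+1}$ separates the means of $D_2$ by at least $0.7\gamma_k$, so its criterion is at least $\gamma_k^2/40$. A later auxiliary bit has conditional probability at most $1/256$ and criterion at most $\gamma_k^2/128$. The criterion of $S$ is at most $2\kappa\gamma_k^2$, and that of a sign is at most $K\theta^2\le\gamma_k^2/256$. The splits $T_1,T_2,\dots$ therefore isolate the blocks in order.

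Every node on the way to $A_k$ has mean $\gamma$ at least $\frac{15}{16}\gamma_k$. Inside $A_k$,

$$50\lambda_0p_k=100\,\kappa\,16^{-2I}\le K\theta^2 .$$

By Lemma 6, each of the $I+1$ blocks contributes at least $c\,16^{-2I}\ge c\beta$. The total is at least $c\beta\log(e/\beta)$.

**Transfer to the sample.** In both constructions, condition (iii) depends on $O(\ell^2)$ averages of uniformly bounded variables. These are the masses and the integrals of $\gamma$, $\gamma S$ and $U$ over the auxiliary nodes and their candidate children, together with the full-sample moments that determine the weights.

Each required comparison has population slack at least $c\ell^{-2}$, when gains and means are weighted by node mass. By (6) and Chebyshev's inequality, all these averages are accurate to within $s^{-1/4}$, except with probability $C\ell^2s^{-1/2}$. By (7), the resulting errors in the comparisons are at most $C\ell s^{-1/4}$. The factor $\ell$ accounts for the $K\le\ell$ added targets in the second construction; the first construction compares each target separately.

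Since $\ell\le\log_22s$ and $\epsilon\ge c\ell^{-1/2}$, condition (iii) holds for $s_0$ large enough. Finally, $q=O(J^3/\epsilon^2)=O(\ell^4)\le(2n)^Q$, so both problems belong to $\mathcal P_{K,\alpha}$. $\square$

### A.6. Proof of Theorem 2: upper bounds

Regret is at most $10$, so we may assume $K\le\ell$. Note that $d_n\ge\ell/4$ and $2^{d_n}\le2(2n)^{1/4}$.

Let $\eta$ be the largest empirical error in the mean of $\mathbf 1_N$ or $D_a\mathbf 1_N$, over all actions and all cells $N$ that fix at most $d_n$ coordinates. There are at most $(2q+1)^{d_n}$ such cells. Hoeffding's maximal inequality gives $\mathbb E\eta\le C\log(2n)/\sqrt n$. Hence $\zeta=K2^{d_n}\eta$ satisfies

$$\mathbb E\zeta\le Cn^{-1/4}\log^2(2n)\le C\beta . \tag{12}$$

Fix the sample. Let $\mathcal T_t$ be the partition at depth $t$, with unsplit nodes carried forward. Let $\mathcal E^\circ$ be the smallest regret of a selector that is constant on the final leaves. The empirical choice loses at most $2\eta$ per leaf, so the fitted regret is at most $\mathcal E^\circ+2\zeta$. Every rate in (4) is at least $\beta$, so it remains to bound $\mathbb E\mathcal E^\circ$.

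Let the optimal action be $a_b$ when the coordinate $S$ equals $b$. If the optimal action is constant, then $\mathcal E^\circ=0$. Otherwise put $W=D_{a_1}-D_{a_0}$ and $w=\mathbb E[W\mid X]$. Then $w\ge\Delta$ on $\{S=0\}$, and $w\le-\Delta$ on $\{S=1\}$. Write $\Gamma_N=\Gamma_W(N,S)$.

**Variance budgets.** Under either criterion, every contrast that varies in the sample has $\omega_a\ge1/25$. If $B_N$ is the chosen split, greediness gives

$$\hat\Gamma_W(N,S)\le2\hat\Gamma_{D_{a_0}}(N,S)+2\hat\Gamma_{D_{a_1}}(N,S)\le50\sum_a\omega_a\hat\Gamma_{D_a}(N,B_N).$$

The left side is zero at a node that is left unsplit before depth $d_n$.

By the law of total variance, the chosen mass-weighted criteria in the subtree rooted at $N$ sum to at most $\widehat{\Pr}(N)\sum_a\omega_a\widehat{\operatorname{Var}}(D_a\mid N)$. For standardized targets, this is at most $K+2$ at the root. For raw targets, it is at most $25(K+2)\widehat{\Pr}(N)$ at every node.

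There are fewer than $2^{d_n}$ pairs $(t,N)$ with $t<d_n$ and $N\in\mathcal T_t$. By (7), both criteria therefore satisfy

$$\sum_{t<d_n}\sum_{N\in\mathcal T_t}\Gamma_N\le C(K+\zeta). \tag{13}$$

For raw targets, take any family $\mathcal A$ of these pairs. Apply the subtree bound to those members that have no ancestor in $\mathcal A$. Their nodes are disjoint, so

$$\sum_{(t,N)\in\mathcal A}\Gamma_N\le CK\Pr\Big(\bigcup_{(t,N)\in\mathcal A}N\Big)+C\zeta . \tag{14}$$

**Regret at a node.** Put $p_N=\Pr(S=1\mid N)$ and $w_b=\mathbb E[|w|\mid N,S=b]$, with $w_b=0$ if that event is null. The better of $a_0$ and $a_1$ has conditional regret $r_N=\min\{(1-p_N)w_0,\,p_Nw_1\}$. The final partition refines each $\mathcal T_t$, so

$$\mathcal E^\circ\le\sum_{N\in\mathcal T_t}\Pr(N)r_N\qquad\text{for every }t<d_n. \tag{15}$$

A minimum is at most a convex combination, and the child means of $W$ are $w_0$ and $-w_1$. Consequently,

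$$r_N\le p_N(1-p_N)(w_0+w_1),\qquad\Gamma_N=\Pr(N)\,p_N(1-p_N)(w_0+w_1)^2 . \tag{16}$$

**Standardized targets.** By (13), some level $t$ has $G=\sum_{N\in\mathcal T_t}\Gamma_N\le C(\beta+\zeta)$. On each node of that level, define $\phi=p_N$ where $S=0$ and $\phi=1-p_N$ where $S=1$. Put $R=\mathbb E[\phi|w|]$.

Equations (15) and (16) give $\mathcal E^\circ\le R$. Since $\mathbb E\phi=2\sum_N\Pr(N)p_N(1-p_N)$, the Cauchy–Schwarz inequality gives $R^2\le G\,\mathbb E\phi/2$.

For finite $\alpha$, the margin condition implies $\mathbb E\phi\le(64y)^\alpha+R/y$ for all $y>0$. If $R>0$, take $y=R^{1/(1+\alpha)}$ to obtain

$$R\le CG^{(1+\alpha)/(2+\alpha)} .$$

For $\alpha=\infty$, we have $\mathbb E\phi\le64R$ and hence $R\le32G$. Jensen's inequality and (12) prove the standardized bound.

**Raw targets.** Since $\mathcal P_{K,\infty}\subseteq\mathcal P_{K,2}$, we may assume that $\alpha$ is finite. Let $\mu_N=\mathbb E[|w|\mid N]$. Then $r_N\le\mu_N\le w_0+w_1$, so (16) gives

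$$\Pr(N)r_N\le\min\{\Pr(N)\mu_N,\ \Gamma_N/\mu_N\}.$$

Let $O_y$ be the union of the nodes at depths below $d_n$ that have $\mu_N\le y$. It is a disjoint union of maximal such nodes. By Markov's inequality, at least half of the mass of each has $|w|\le2y$. Therefore

$$\Pr(O_y)\le\min\{1,\,2(128y)^\alpha\}.$$

Average (15) over $t$, and use $1/\mu_N=\int_{\mu_N}^\infty z^{-2}\,dz$ together with (14). This yields

$$\begin{aligned}\mathcal E^\circ&\le y\Pr(O_y)+\frac1{d_n}\int_y^\infty\sum_{(t,N):\,\mu_N\le z}\Gamma_N\,\frac{dz}{z^2}\\&\le y\Pr(O_y)+\frac{CK}{d_n}\int_y^\infty\Pr(O_z)\frac{dz}{z^2}+\frac{C\zeta}{d_ny}.\end{aligned}$$

Set $y=\sqrt\beta$. Then $d_ny\ge1/4$, and (12) gives

$$\mathbb E\mathcal E^\circ\le C\beta^{(1+\alpha)/2}+C\beta\Big(1+\int_{\sqrt\beta}^1z^{\alpha-2}\,dz\Big).$$

Evaluating the integral gives the three raw rates in (4). $\square$

### A.7. Proof of Theorem 4

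Let $X_1,\dots,X_J$ be independent Bernoulli($p$) variables, and define

$$\varphi_0(u)=2pu-p^2,\qquad\varphi_1(u)=1-p^2-2(1-p)u .$$

Both functions lie in $(-1,1)$ for $u\in\{0,1\}$. Problem $j$ has $Y=X_j$, reference $f_0=p$, and further actions indexed by pairs $(i,b)$ with $1\le i\le J$ and $b\in\{0,1\}$:

$$f_{j,b}=b,\qquad f_{i,b}=X_j+\sqrt{(p-X_j)^2+\varphi_b(X_i)+2}\quad(i\ne j).$$

The contrasts are $D_{i,b}=\varphi_b(X_i)+2\cdot\mathbf 1\{i\ne j\}$. Thus the actions with $i\ne j$ are pointwise dominated, and all predictions lie in $[0,3]$.

Use the same training inputs and external randomness in all $J$ problems. The centered contrast matrices then coincide, so the unpruned trees and their weights do not depend on $j$. We may assume that no path queries a coordinate twice.

For a fixed tree, the chain rule shows that the leaf of a fresh input has entropy equal to $H_2(p)$ times the expected path length. This entropy is at most $\log_2n$, so the expected length is at most $\ell_p$. Let $F_j$ be the total weight of the unpruned trees whose path queries $X_j$. Then $\sum_j\mathbb EF_j\le\ell_p$. Choose $j$ with $\mathbb EF_j\le\ell_p/J$. The value of $F_j$ does not depend on the test value of $X_j$, and pruning can only remove queries.

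Consider a single tree. If $F_j=0$, it chooses the same action for both values of $X_j$. Averaged over those values, every action has loss at least $p(1-p)$. This proves the single-tree bound.

For an ensemble, the two useful nonreference scores are $\varphi_0(\hat u)$ and $\varphi_1(\hat u)$, where $\hat u\in[0,1]$ is the corresponding weighted average of training values of $X_j$. Selecting the constant $0$ requires $\hat u<p/2$, and selecting the constant $1$ requires $\hat u>(1+p)/2$. Flipping the test value of $X_j$ changes $\hat u$ by at most $F_j$.

When $F_j\le1/2$, one of the two decisions is therefore wrong. The conditional regret is then at least

$$\min\{(1-p)p^2,\ p(1-p)^2\}=m_0\,p(1-p).$$

Markov's inequality gives $\Pr(F_j>1/2)\le2\ell_p/J$, which proves (5).

Finally, every other coordinate, and the zero column, both agrees and disagrees with $X_j$ with probability at least $m_0$. The argument of Section A.4 then gives the scalar bound. $\square$
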